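# The KNN-Based Conditional Independence Test mCMIkNN: Counterexamples and Elementary Proofs of Corrected Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huegle, Hagedorn, and Schlosser state that their Conditional Independence (CI) test `mCMIkNN` is asymptotically valid, has power tending to one, and makes the PC algorithm consistent. These statements cannot be proved at full strength, because all three are false under the stated assumptions. We show this with two discrete distributions on $\mathbb R^3$, and we give short, self-contained proofs of corrected statements. The power theorem holds for arbitrary mixed data if the original distributional assumptions are replaced by $I(Y;X,Z)<\infty$. Its proof rests on a covering lemma and Chebyshev's inequality, and treats the observed and the permuted sample in one argument. Validity for every test statistic holds exactly when $Z$ has finite support.

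**Keywords:** CI Testing · Nearest Neighbors · Permutation Tests · Mixed Data

## 1 Introduction

We recall the guarantees claimed for `mCMIkNN` (Sect. 1.1), explain why they need correction (Sect. 1.2), and summarize our results (Sect. 1.3).

### 1.1 The Test in Causal Discovery

The PC algorithm [11] recovers a causal graph from a sequence of CI decisions, so it is only as reliable as the test it calls. For mixed discrete-continuous data, Huegle et al. [5] propose `mCMIkNN`. This test computes a k-nearest neighbor (kNN) estimate of the Conditional Mutual Information (CMI) $I(X;Y|Z)$. It compares the estimate with its values after $X$ has been shuffled among neighbors in $Z$. The main result of [5] is that the test asymptotically controls errors of both types.

### 1.2 Challenges in the Analysis

The assumptions of [5] allow infinitely many rare values of $Z$, which causes two problems. First, a rare value is shuffled together with its neighbors, although $X$ may behave differently there. This breaks validity. Second, a region of small probability can make a large negative contribution to the estimate. This breaks power.

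### 1.3 Contribution and Structure

We do not prove the statements of [5] as printed. Instead:

- We prove validity for finitely supported $Z$, and show that no other distribution of $Z$ gives validity for every statistic.
- We prove the power theorem whenever $I(Y;X,Z)<\infty$. The proof includes the consistency of the estimator and uses no result of [5] or [8].
- We prove consistency of the PC algorithm for finitely supported variables.
- We refute Theorems 1, 2, and 3 of [5] for the CMI statistic itself.

Section 2 fixes the setting and reviews earlier work. Section 3 proves three lemmas, Sect. 4 the corrected theorems, and Sect. 5 the counterexamples. Section 6 concludes.

## 2 Conditional Independence Testing Problem

This section states the test and the claims (Sect. 2.1), followed by known impossibility results (Sect. 2.2) and the origin of our tools (Sect. 2.3).

### 2.1 Problem Description

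Let $(x_i,y_i,z_i)_{i=1}^n$ be i.i.d. copies of a Euclidean random vector $(X,Y,Z)$. An empty $Z$ is treated as a constant. We test $H_0: X\perp\!\!\!\perp Y\mid Z$ against its negation $H_1$. All distances are $\ell_\infty$-distances, and $B(w,r)$ is the closed ball. We abbreviate the parameters $k_{CMI},k_{perm},M_{perm}$ of [5] to $k,K,M$.

**Statistic.** Let $\rho_i$ be the distance from $(x_i,y_i,z_i)$ to its $k$-th nearest neighbor. For a group $w$ of coordinates, let $n_{w,i}=\#\{j\ne i:\|w_j-w_i\|\le\rho_i\}$, so that $n_{w,i}\ge k$. With the digamma function $\psi$, put

$$\xi_i=[\psi(n_{xyz,i})-\psi(n_{xz,i})]-[\psi(n_{yz,i})-\psi(n_{z,i})],\qquad \hat I_n=\max\Big(0,\frac1n\sum_i\xi_i\Big).\tag{1}$$

**Permutations.** Let $\sigma_i$ be the distance from $z_i$ to its $K$-th nearest neighbor, and let $A_i=\{j\ne i:\|z_j-z_i\|\le\sigma_i\}$. Draw independent uniform permutations $\pi^i$ of $A_i$, and set $\pi=\pi^1\circ\dots\circ\pi^n$. For independent draws $\pi_1,\dots,\pi_M$ of $\pi$, let $\hat I_n^{(m)}$ be the statistic of $(x_{\pi_m(i)},y_i,z_i)_{i=1}^n$. The test is

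$$\Phi_n=\mathbb 1\{p_n\le\alpha\},\qquad p_n=\frac{1+\#\{m:\hat I_n^{(m)}\ge\hat I_n\}}{1+M}.$$

**Claims.** The assumptions of [5] are:

- (A1) $P_{XY|Z}$ is non-singular, with a bounded density $f$ relative to $P_{X|Z}\otimes P_{Y|Z}$.
- (A2) The atoms of $P_{XYZ}$ form a countable, nowhere dense set.
- (A3) $k\to\infty$ and $k/n\to0$.
- (A4) $K\to\infty$ and $K/n\to0$.

Under these assumptions, Theorems 1–3 of [5] assert:

- (C1) Under $H_0$, $\lim\mathbb E\Phi_n\le\alpha$. This is claimed for any test statistic.
- (C2) Under $H_1$, $\mathbb E\Phi_n\to1$ at every level $\alpha\ge1/(1+M)$.
- (C3) For a distribution that is Markov and faithful to a directed acyclic graph (DAG), the PC algorithm with $M\to\infty$ and $\alpha=1/(1+M)$ returns the DAG's equivalence class with probability tending to one.

Our results concern the statements and algorithms printed in [5]. We have not consulted its separate online appendix.

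### 2.2 Fundamental Limits of CI Testing

Shah and Peters [10] show that a test whose level is uniform over all null densities has only trivial power. Sutherland [12, Cor. 3.2] proves a pointwise counterpart. Consider the laws supported in $(-1,1)^3$ with density at most 1. If a test has power tending to one against every alternative in this class, then its rejection probability has upper limit one under some null in the class.

This is the closest earlier negative result. It does not settle (C1) or (C2) individually. It also does not account for our counterexamples, since valid and consistent tests exist for discrete $Z$ [12, Prop. 1.2]. Like [12], we combine components with rapidly decreasing weights.

### 2.3 Related Work

**CMI Estimation:** The statistic is due to Mesner and Shalizi [8], who extend Gao et al. [4]. Their analysis consists of a bias theorem, with separate cases for atoms and other points, and a variance theorem. The power argument of [5] uses both theorems together with an approximation of $P_{X|Z}$ by the shuffle. Our proof needs none of these three ingredients.

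**Permutation Tests:** Shuffling among nearest neighbors was proposed by Runge [9]. For permutations within disjoint bins, validity under smoothness assumptions is proved in [2,7]. For unconditional independence, Berrett and Samworth [1] analyze a permuted kNN statistic by applying Chebyshev's inequality to weakly dependent counts. We use the same idea.

**Maximal Inequalities:** Lemma 1 is the classical Besicovitch maximal inequality for cubes, which we prove for completeness. Maximal functions were applied to kNN entropy estimation in [3,6].

## 3 Background: Balls, Counts, and Permutations

We need one lemma on measures of balls (Sect. 3.1), one on neighbor counts (Sect. 3.2), and one on the shuffle (Sect. 3.3). We write $\|\eta\|$ for the total mass of $|\eta|$.

### 3.1 Measures of Balls

**Lemma 1 (Covering).**

(a) *If none of a family of balls in $\mathbb R^d$ contains the center of another, then each point lies in at most $2^d$ of them.*

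(b) *For finite measures $\mu,\eta$ on $\mathbb R^d$ and $t>0$,*

$$\mu\{w:\eta(B(w,r))>t\,\mu(B(w,r))\text{ for some }r\ge0\}\le2^d\|\eta\|/t.$$

*Proof.* (a) Suppose two balls contain $u$, and their centers $c,c'$ lie in the same closed orthant at $u$. Then $\|c-c'\|\le\max(\|c-u\|,\|c'-u\|)$, so one ball contains the other's center.

(b) Let $E_\delta$ consist of all $w\in B(0,1/\delta)$ with $\eta(B(w,r_w))>t\mu(B(w,r_w+\delta))$ for some $r_w$. Ball measures are right-continuous in the radius. Hence rational radii suffice, $E_\delta$ is Borel, and $E_\delta$ increases to the set in question as $\delta\downarrow0$.

Run through a finite $\delta$-net of $E_\delta$ in order of decreasing $r_w$. Keep $B(w,r_w)$ unless $w$ lies in a ball already kept. The kept balls satisfy (a), and they cover $E_\delta$ once their radii are increased by $\delta$. Thus $t\mu(E_\delta)\le2^d\|\eta\|$. □

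### 3.2 Neighbor Counts

**Lemma 2 (Counts at Arbitrary Radii).** *Let $S_1,\dots,S_n$ be random points, each independent of the family of all the others after at most two are removed. Let $\mu$ be the average of their laws. Fix $i$, and let $r$ be any random radius with $N:=\#\{j\ne i:S_j\in B(S_i,r)\}\ge k\ge3$. Then*

$$\mathbb E\,\big|\psi(N)-\log\big(n\mu(B(S_i,r))\big)\big|\le\varepsilon_k,$$

*where $\varepsilon_k$ depends only on $k$ and tends to zero.*

*Proof.* Discard $S_i$ and its at most two exceptions, and condition on $S_i$. The joint law of the remaining points is unchanged. Let $N'(u)$ count those in $B(S_i,u)$, and let $F(u)$ be the mean of $N'(u)$.

The number of remaining points in a fixed set has variance at most three times its mean, since each indicator is correlated with at most two others. Let $0<a<b$. Apply Chebyshev's inequality to the union of the balls with $F\le a$, and to the smallest ball with $F\ge b$. This gives

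$$\mathbb P(\exists u:F(u)\le a,\ N'(u)\ge b)\le\frac{3a}{(b-a)^2},\qquad \mathbb P(\exists u:N'(u)\le a,\ F(u)\ge b)\le\frac{3b}{(b-a)^2}.$$

Put $\Delta=|\log(N'(r)/F(r))|$, and for $q>1$ put $a_l=(k-2)q^l$. Then $a_l\le N'(r)<a_{l+1}$ for some $l\ge0$. If $\Delta\ge2\log q$, then $F(r)\le a_{l-1}$ or $F(r)\ge a_{l+2}$. Summing the two bounds over $l$ yields

$$\mathbb P(\Delta\ge2\log q)\le\min\Big(1,\frac{6q^2}{(k-2)(q-1)^3}\Big).$$

Integrate against $2\,dq/q$. By dominated convergence, the resulting bound on $\mathbb E\Delta$ tends to zero as $k\to\infty$.

Restoring the discarded points adds at most 3 to the count and to its mean. Hence $|\log N-\log(n\mu(B(S_i,r)))|\le\Delta+3/(k-2)$. Finally, $|\psi(N)-\log N|\le1/k$. □

### 3.3 The Shuffle

**Lemma 3 (Few Fixed Points).** *Given the data, at most $2^{d_Z}n/K$ indices lie outside $\bigcup_iA_i$. Every other index $j$ satisfies $\mathbb P(\pi(j)=l)\le1/K$ for all $l$. In particular, the expected fraction of fixed points of $\pi$ is at most $(2^{d_Z}+1)/K$.*

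*Proof.* The balls $B(z_j,\sigma_j)$ with $j\notin\bigcup_iA_i$ satisfy Lemma 1(a), and each contains at least $K$ sample points. This gives the first claim. For any other $j$, take the largest $i$ with $j\in A_i$. Then $\pi(j)$ is the image of $\pi^i(j)$, which is uniform on $A_i$, under an independent bijection. □

## 4 Properties of mCMIkNN

We prove corrected versions of validity (Sect. 4.1), power (Sect. 4.2), and consistency of causal discovery (Sect. 4.3).

### 4.1 Validity

**Theorem 1 (Validity: Type I Error Control).** *Assume (A4).*

(a) *If $Z$ has finite support and $H_0$ holds, then $\mathbb E\Phi_n\le\alpha+O(M/n)$ for any test statistic.*

(b) *If $P_Z$ has infinite support, there are a statistic and a null law with this marginal, satisfying (A1) and (A2), such that $\limsup\mathbb E\Phi_n=1$ for every fixed $M$ and $\alpha\ge1/(1+M)$.*

*Proof.* (a) Group the indices by the value of $z_i$. Except with probability $O(1/n)$, each class $C$ has at least half its expected size. For large $n$, this gives $A_i=C\setminus\{i\}$ for all $i\in C$.

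Let $a<b$ be the two largest indices in $C$. Then $\pi^a\circ\pi^b$ is uniform on the permutations of $C$ that do not send $b$ to $a$. Its total variation distance from a uniform permutation of $C$ is $1/|C|$, and composing with the other factors cannot increase this distance.

At a cost of $O(M/n)$, we may therefore take $\pi_1,\dots,\pi_M$ to be uniform within classes. Under $H_0$, the $x_i$ are i.i.d. within classes given all $y_i$ and $z_i$. The $M+1$ samples are then exchangeable, so $\mathbb P(p_n\le\alpha)\le\alpha$.

(b) Take $X=Z$, $Y=0$, and the statistic $\mathbb 1\{x_i=z_i\text{ for all }i\}$, whose observed value is 1. Suppose some $j\in\bigcup_iA_i$ shares its $z$-value with only $o(K)$ points. By Lemma 3, each permuted value is then 0 with probability tending to one.

If $P_Z$ has a non-atomic part, a positive limiting fraction of the points are untied, and Lemma 3 supplies such a $j$. Otherwise, for each $c\in\mathbb N$ choose an atom of mass $w$ so small that $K\ge c^2$ at $n=\lceil c/w\rceil$. As $c\to\infty$, this atom receives between $2$ and $2c$ points with probability tending to one. Tied points are neighbors of each other, so any of them serves as $j$. □

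### 4.2 Power

We replace (A1) and (A2) by

- (A5) $I(Y;X,Z)<\infty$.

By the chain rule, $I(Y;X,Z)=I(Y;Z)+I(X;Y|Z)$. Under (A1), assumption (A5) therefore adds only $I(Y;Z)<\infty$, which is automatic if $Y$ or $Z$ has finite support. It also covers all nondegenerate Gaussian alternatives, for which $f$ is unbounded and (A1) fails.

**Theorem 2 (Power: Type II Error Control).** *Assume (A3), (A5), and $K\to\infty$. Then*

$$\mathbb E\,|\hat I_n-I(X;Y|Z)|\to0\qquad\text{and}\qquad\mathbb E\,\hat I_n^{(1)}\to0.\tag{2}$$

*Consequently, under $H_1$, $\mathbb E\Phi_n\to1$ for every fixed $\alpha$ and every sequence $M$ with $\alpha\ge1/(1+M)$.*

The idea is that each bracket in (1) estimates a conditional log-density of $Y$, up to a common term. After shuffling, both brackets estimate the same density and cancel.

*Proof.* By (A5), the densities

$$g=\frac{dP_{XYZ}}{d(P_{XZ}\otimes P_Y)},\qquad h=\frac{dP_{YZ}}{d(P_Z\otimes P_Y)}$$

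exist. Their logarithms are $P_{XYZ}$-integrable, and $\mathbb E\log g-\mathbb E\log h=I(X;Y|Z)$.

Let $J$ be an independent uniform index. Each bracket of $\xi_J$, for the observed or the permuted sample, has the form $D=\psi(n_{vy,J})-\psi(n_{v,J})$ for one of the following choices of $v$. The table also assigns a density $\gamma$ and a $\sigma$-field $\mathcal F$ to each case.

| Case | $v_j$ | $\gamma$ | $\mathcal F$ |
|---|---|---|---|
| 1 | $(x_j,z_j)$ | $g$ | trivial |
| 2 | $z_j$ | $h$ | trivial |
| 3 | $(x_{\pi(j)},z_j)$ | $h$ | $\sigma(z_1,\dots,z_n,\pi)$ |

Put $S_j=(v_j,y_j)$, and let $\rho=\rho_J$ be the radius in the sample under consideration. We show that in each case

$$D-\log P_Y(B(y_J,\rho))-\log\gamma(S_J)\to0\quad\text{in }L^1.\tag{3}$$

*Step 1: The radius tends to zero.* Cut the cube $B(0,L)$ of the joint space into $c$ cells of diameter at most $\epsilon$. Points in a cell with more than $k$ points have radius at most $\epsilon$. Since $\pi$ only reorders the $x_j$, both samples satisfy

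$$\mathbb P(\rho>\epsilon)\le ck/n+\mathbb P(\|X\|>L)+\mathbb P(\|(Y,Z)\|>L).$$

Hence $\rho\to0$ in probability.

*Step 2: From counts to measures.* Let $\mu$ be the law of $S_J$ given $\mathcal F$. Put

$$\lambda_j=\mathrm{Law}(v_j|\mathcal F)\otimes P_Y,\qquad\lambda=\frac1n\sum_j\lambda_j,\qquad B=B(S_J,\rho),\qquad R=\frac{\mu(B)}{\lambda(B)}.$$

Given $\mathcal F$, the original observations are independent. In Case 3, $S_j$ shares an observation only with $S_{\pi(j)}$ and $S_{\pi^{-1}(j)}$. In all cases, Lemma 2 therefore applies conditionally to $(S_j)$ and to $(v_j)$. Since $B=B(v_J,\rho)\times B(y_J,\rho)$, it gives

$$D-\log P_Y(B(y_J,\rho))-\log R\to0\quad\text{in }L^1.$$

It remains to show that $\log R-\log\gamma(S_J)\to0$ in $L^1$.

Given $\mathcal F$, the law of $S_j$ is $\gamma\lambda_j$. In Case 3 this holds for $\pi(j)\ne j$, because $x_{\pi(j)}$ and $y_j$ are then conditionally independent. The only exception is a fixed point in Case 3, where the law is $g\lambda_j$. Averaging over $j$ and using Lemma 3, we obtain

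$$\mathbb E\|\mu-\gamma\lambda\|\to0,\qquad\mathbb E\|(\mu-t\lambda)_+\|\le P_{XYZ}(g>t)+P_{YZ}(h>t).\tag{4}$$

*Step 3: Uniform integrability.* Let $d$ be the dimension of $S_j$. Lemma 1(b) with $\eta=\lambda$ gives $\mathbb P(R<1/t)\le2^d/t$. If $R>2t$, then $\eta=(\mu-t\lambda)_+$ satisfies $\eta(B)>\mu(B)/2$. So Lemma 1(b) and (4) give

$$\mathbb P(R>2t)\le2^{d+1}\big(P_{XYZ}(g>t)+P_{YZ}(h>t)\big).$$

As $\log g$ and $\log h$ are integrable, $\log R$ is uniformly integrable in $n$. So is $\log\gamma(S_J)$, whose law does not depend on $n$.

*Step 4: Convergence in probability.* Fix a small $\epsilon>0$. Choose a continuous, compactly supported function $\phi$ of the arguments of $\gamma$ such that $\int|\gamma-\phi|\le\epsilon^2$ for the product measure that defines $\gamma$. By (4), $\mathbb E\|\mu-\phi\lambda\|\le\epsilon^2+o(1)$.

Let $\bar\phi$ be the $\lambda$-average of $\phi$ over $B$. Since $\bar\phi/R=(\phi\lambda)(B)/\mu(B)$, Lemma 1(b) with $\eta=|\mu-\phi\lambda|$ gives

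$$\mathbb P(|\bar\phi/R-1|>\epsilon)\le2^d\epsilon+o(1).$$

Moreover, $\mathbb E|\phi(S_J)/\gamma(S_J)-1|\le\epsilon^2$. By Step 1 and uniform continuity, $\bar\phi-\phi(S_J)\to0$ in probability. As $\gamma(S_J)$ is positive and has a fixed law, Markov's inequality gives

$$\mathbb P(|\bar\phi/\gamma(S_J)-1|>2\epsilon)\le\epsilon+o(1).$$

Since $\epsilon$ is arbitrary, $R/\gamma(S_J)\to1$ in probability. With Step 3, this proves (3).

*Step 5: Conclusion.* Subtract the two instances of (3) that make up $\xi_J$. They use the same radius, so the $P_Y$-terms cancel. For the observed sample, this gives

$$\frac1n\sum_i\mathbb E\,|\xi_i-\log(g/h)(x_i,y_i,z_i)|\to0.$$

For the permuted sample, it gives $\frac1n\sum_i\mathbb E|\xi_i|\to0$. The $L^1$ law of large numbers now yields (2), because truncation at zero cannot increase the distance to a nonnegative limit.

Under $H_1$ we have $I(X;Y|Z)>0$, so $q_n=\mathbb P(\hat I_n^{(1)}\ge\hat I_n)\to0$. The test accepts only if at least $\lfloor\alpha(1+M)\rfloor\ge\alpha(1+M)/2$ permuted statistics reach $\hat I_n$. By Markov's inequality, this has probability at most $2q_n/\alpha$. □

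### 4.3 Constraint-Based Causal Discovery

**Theorem 3 (Consistency of Causal Discovery).** *Claim (C3) holds under (A3) and (A4) if all variables have finite support and $M=o(n)$.*

*Proof.* Under the Markov and faithfulness conditions, the PC algorithm returns the true equivalence class whenever all its CI decisions are correct [11]. There are finitely many possible tests, so it suffices to treat each separately. By Theorem 1(a), a true null is rejected with probability at most $1/(1+M)+O(M/n)\to0$.

For a false null, replace $\pi$ by a uniform permutation within classes, at cost $O(1/n)$ as above. Fix $\delta>0$ and apply Chebyshev's inequality to the binomial and hypergeometric cell counts. Except with probability $O(1/n)$, the observed and permuted frequency tables are within $\delta$ of $P_{XYZ}$ and $P_{X|Z}P_{Y|Z}P_Z$, respectively, and vanish where these do.

For small $\delta$ and large $n$, all radii are then zero, and each statistic is within $o(1)$ of the CMI of its table. By continuity of the CMI, $\mathbb P(\hat I_n^{(1)}\ge\hat I_n)=O(1/n)$. The test thus accepts with probability $O(M/n)\to0$. □

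## 5 Counterexamples

We refute (C1) and (C3) (Sect. 5.1), and then (C2) (Sect. 5.2). Both distributions are discrete, with finitely many atoms in every bounded set. Hence they are non-singular and satisfy (A2).

### 5.1 Failure of Validity and of Causal Discovery

**Theorem 4 (Failure of (C1) and (C3)).** *Let $k=3\lfloor\sqrt n\rfloor$, $K=7\lfloor\sqrt n\rfloor$, and $M=o(\sqrt n)$. There is a null law on $\mathbb Z^3$ satisfying (A1) and (A2) such that*

$$\limsup_{n\to\infty}\ \mathbb P\big(p_n=1/(1+M)\big)=1.$$

*This law is Markov and faithful to $X\leftarrow Z\to Y$, and it violates both (C1) and (C3).*

*Proof.* Let $t_1=100$ and $t_{s+1}=t_s^3$. Cluster $s\ge1$ consists of the four atoms

$$(0,0,10s),\quad(3,3,10s+1),\quad(0,0,10s+2),\quad(3,3,10s+3),$$

each of mass $2/t_s$. Put the remaining mass at $(3,0,0)$. Both $X$ and $Y$ are functions of $Z$, so $H_0$ holds and $f=1$.

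Take $t=t_s$ and $n=t^2$. By Markov's and Chebyshev's inequalities, the following hold with probability tending to one as $s\to\infty$:

- no later cluster is sampled;
- each atom of cluster $s$ receives between $1.9t$ and $2.1t$ points;
- each of the $4s-3$ earlier atoms, including $(3,0,0)$, receives more than $7t$ points.

Condition on such a sample. Points at earlier atoms are shuffled only within their atom. They have $\rho_i=0$ and four equal counts, so $\xi_i=0$ before and after shuffling. Let $C$ be the index set of cluster $s$.

*Observed sample.* For $i\in C$, the $k$-th neighbor lies at the other atom of the cluster with the same $(x,y)$. Thus $\rho_i=2$ and $n_{xyz,i}=n_{xz,i}=n_{yz,i}<n_{z,i}$. Hence $\hat I_n>0$.

*Permuted sample.* Three atoms of the cluster hold fewer than $K$ points, and all four hold more. Thus $A_i=C\setminus\{i\}$ for $i\in C$. Split $C$ into four groups by the value of $(x_{\pi(j)},y_j)$, and condition on all factors of $\pi$ except one $\pi^i$ with $i\in C$. Each group size is then within 1 of a hypergeometric variable with variance $O(t)$ and mean at most $(4.2t)^2/(7.6t-1)<2.4t$.

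With probability $1-O(1/t)$, every group therefore has fewer than $k=3t$ points. Points in different groups are at distance 3, which is the diameter of the cluster. So $\rho_j=3$ for $j\in C$, and all four counts equal $|C|-1$. The permuted statistic is then 0. A union bound over $M=o(t)$ permutations proves the displayed limit and refutes (C1).

*Causal discovery.* The variable $X$ is nonconstant given $Y=0$, the variable $Y$ is nonconstant given $X=3$, and $\mathbb P(X=0,Y=3)=0$. Since $X$ and $Y$ are functions of $Z$, the only independence is $X\perp\!\!\!\perp Y\mid Z$. This gives the Markov and faithfulness conditions. Assumption (A1) holds for every tested triple because $X$ and $Y$ are binary.

The PC algorithm returns the correct class only if it accepts $X\perp\!\!\!\perp Y\mid Z$. The argument above applies whichever of $X$ and $Y$ is shuffled, so this has vanishing probability along $n=t_s^2$. □

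**Remark.** No other tuning rescues (C1). Laws on $(-1,1)^3$ with density at most 1 satisfy $I(Y;X,Z)\le\log8$. Theorem 2 and the result of [12] stated in Sect. 2.2 therefore give a null density with $\limsup\mathbb E\Phi_n=1$, for any sequences satisfying (A3) and (A4) and any fixed $\alpha\ge1/(1+M)$.

### 5.2 Failure of Power

**Theorem 5 (Failure of (C2)).** *There are an alternative satisfying (A1) and (A2), and a sequence $k$ satisfying (A3), such that $\limsup\mathbb P(\hat I_n=0)=1$. Hence $\liminf\mathbb E\Phi_n=0$ for all $K$, $M$, and $\alpha<1$.*

*Proof.* If $\hat I_n=0$, then $p_n=1$, so the first assertion implies the second. We build finite null laws on which the average of the $\xi_i$ is very negative, and mix them with a dependent law.

*Step 1: One block.* For $m\ge1$, define a law $Q_m$ as follows.

- Draw $L$ uniformly from $\{1,\dots,m\}$.
- Draw $(X,Y)$ uniformly from the pairs of binary words of length $m+1$ whose longest common prefix has length $L$. Read both words as integers.
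- Draw $U\in\{0,1,2,3\}^{m+1}$ uniformly from the words whose first $L$ digits agree with that prefix modulo 2.
- Set $Z=\sum_jU_j10^{-j}+e(X,Y)$, where $e$ is injective with values in $[0,10^{-m-2}]$.

Then $U$ is uniform, and $Z\in[0,1/2]$ determines $(X,Y)$.

Fix an atom $(x,y,z)$ with $L=l$. Let $C_j$ be the set of $Z$-values whose word shares its first $j$ digits with that of $z$. For $j\le m$, values in $C_j$ are strictly closer to $z$ than values outside it. With $a=2/(m4^{m+1})$, counting gives

$$Q_m(\{(x,y)\}\times C_l)=a,\qquad Q_m(\{(x,y)\}\times C_{l-1})=2a,\qquad Q_m(Z\in C_{l-1})=4^{1-l}.$$

Keeping only the event $L\ge l$ also gives

$$Q_m(X=x,\,Z\in C_l)\ge b_l:=\frac{m-l+1}{m}\,2^{-(m+1)-l},$$

and the same bound holds for $Y$.

Suppose this block has weight $w$ in a mixture, lies at $Z$-distance more than 1 from the rest, and $k/n\to\frac32wa$. By the law of large numbers, with probability tending to one, the $k$-th neighbor of a point at $(x,y,z)$ lies in $\{(x,y)\}\times(C_{l-1}\setminus C_l)$. The $Z$-values within its radius then include $C_l$ and are contained in $C_{l-1}$. Therefore

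$$\xi_i\le\log\frac{2a\cdot4^{1-l}}{b_l^2}+o_P(1)=\log\frac{16m}{(m-l+1)^2}+o_P(1).$$

Average over $l$ and use $\log m!\ge m\log m-m$. The block contributes at most $w(5-\log m)+o_P(1)$ to $\frac1n\sum_i\xi_i$.

*Step 2: The mixture.* In the base law, $Z=0$ and $X=Y$ is a fair bit. Block $s\ge1$ is $Q_{m_s}$ with $Z$ shifted by $2s$. Let $P_s$ give weights $w_1,\dots,w_s$ to the first $s$ blocks and the remaining weight to the base. Starting from $w_1=1/4$, choose the parameters recursively.

1. Choose $m_s$ with $w_s(5-\log m_s)<-1$. Put $\kappa_s=\frac32w_sa_s<w_s$, where $a_s$ is the value of $a$ for $m_s$.
2. Choose $n_s>n_{s-1}$ with $\kappa_sn_s\ge s$ such that, under $P_s$ and with $k=\lfloor\kappa_sn_s\rfloor$, we have $\mathbb P(\hat I_{n_s}=0)\ge1-1/s$.
3. Choose $w_{s+1}>0$ smaller than $w_s/2$, than $1/(sn_s)$, and than every atom mass of $P_s$.

To see that the second choice is possible, fix $P_s$ and let $n\to\infty$ with $k=\lfloor\kappa_sn\rfloor$. Every atom outside block $s$ has mass above $\kappa_s$, so its points eventually have radius zero. Earlier blocks then contribute 0, and the base contributes at most $\log2+o_P(1)$. By Step 1, $\frac1n\sum_i\xi_i\le\log2-1+o_P(1)$, and $\log2-1<0$.

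Let $P=\lim P_s$, and set $k=\lfloor\kappa_sn\rfloor$ for $n_s\le n<n_{s+1}$. This sequence satisfies (A3). Under $P$, we have $f\le2$ and $I(X;Y|Z)\ge\frac12\log2$. The laws of $n_s$ observations from $P$ and from $P_s$ differ in total variation by at most $2n_sw_{s+1}\le2/s$. Hence $\mathbb P(\hat I_{n_s}=0)\ge1-3/s$ under $P$. □

The same example refutes the consistency of $\hat I_n$ under (A1)–(A3) alone, which [5, Cor. 2] derives from [8].

## 6 Conclusion

The three guarantees stated for `mCMIkNN` are false under (A1)–(A4). The power guarantee holds under $I(Y;X,Z)<\infty$, by an elementary argument that uses only one quantitative property of the shuffle: it has few fixed points. Validity for arbitrary statistics holds exactly for finitely supported $Z$.

Our counterexamples are asymptotic and do not contradict the experiments in [5]. We leave open which smoothness and tuning conditions make the CMI-based test valid for continuous $Z$.

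## References

1. Berrett, T.B., Samworth, R.J.: Nonparametric independence testing via mutual information. Biometrika **106**(3), 547–566 (2019)
2. Chen, D., Hore, R., Barber, R.F.: Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751 (2026)
3. Devroye, L., Györfi, L.: On the consistency of the Kozachenko-Leonenko entropy estimate. arXiv:2102.12952 (2021)
4. Gao, W., Kannan, S., Oh, S., Viswanath, P.: Estimating mutual information for discrete-continuous mixtures. In: Advances in Neural Information Processing Systems, vol. 30 (2017)
5. Huegle, J., Hagedorn, C., Schlosser, R.: A kNN-based non-parametric conditional independence test for mixed data and application in causal discovery. In: ECML PKDD 2023, LNAI 14169, pp. 541–558 (2023)
6. Jiao, J., Gao, W., Han, Y.: The nearest neighbor information estimator is adaptively near minimax rate-optimal. arXiv:1711.08824 (2017)
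7. Kim, I., Neykov, M., Balakrishnan, S., Wasserman, L.: Local permutation tests for conditional independence. Ann. Stat. **50**(6), 3388–3414 (2022)
8. Mesner, O.C., Shalizi, C.R.: Conditional mutual information estimation for mixed, discrete and continuous data. IEEE Trans. Inf. Theory **67**(1), 464–484 (2021)
9. Runge, J.: Conditional independence testing based on a nearest-neighbor estimator of conditional mutual information. In: AISTATS, pp. 938–947 (2018)
10. Shah, R.D., Peters, J.: The hardness of conditional independence testing and the generalised covariance measure. Ann. Stat. **48**(3), 1514–1538 (2020)
11. Spirtes, P., Glymour, C., Scheines, R.: Causation, Prediction, and Search. MIT Press (2000)
12. Sutherland, D.J.: Conditional independence is not (quite) pointwise testable. arXiv:2609.24221 (2026)
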